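# The Cost of Ignoring Information: A Decidability Dichotomy for One-Shot Games with Independent Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting payoff-irrelevant observations from a multi-agent influence diagram can destroy an equilibrium that every agent prefers. Milch and Koller (2008) asked for a test that guards against such losses. We determine when an exact test exists for finite one-shot games with given rational utilities, in which independent payoff-irrelevant signals are each seen by a set of agents. The signals may be uniform on $[0,1]$, or finite with unspecified domains and distributions. If every two of the observing sets are nested or disjoint, then signals of bounded size yield all Nash equilibrium payoffs, and loss is decidable. For every other observation pattern, loss is undecidable. The smallest such pattern has three agents and two signals. For this pattern, with uniform signals and real utilities, the possible sets of equilibrium payoffs are exactly the nonempty compact subsets of $\mathbb R^3$. When the two signals are given lists of fair coins, detecting a loss is NEXP-hard even with fixed action sets. In contrast, for every pattern, short signals reproduce any equilibrium payoff approximately in an approximate equilibrium.

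## 1 Introduction

Agents often observe variables that affect nobody's utility. Each such variable multiplies the size of their strategies, so one would like to leave it out of the model. For multi-agent influence diagrams, or MAIDs (Koller and Milch, 2003), Milch and Koller (2008) showed how to delete observations *safely*, so that no new equilibria appear. They also showed that a safe deletion can remove the equilibrium that all agents like best. They closed by asking for a criterion that tells whether anybody would mind the deletion.

The graph alone will rarely reassure us about a shared observation, since even a shared coin can enlarge the set of equilibrium payoffs (Aumann, 1974). So we let the test read the utilities as well, and we study the simplest kind of ignorable information: independent random signals, seen before a single simultaneous move.

```
     (Y)         (Z)
    /   \       /   \
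   v     v     v     v
 [D_a]    [ D_c ]   [D_b]
```

*Figure 1: The bridge pattern. Each utility node (not drawn) depends on the three decisions.*

**Example 1.1 (The Two Billboards).** *Three food vendors $a,b,c$ choose where to park. On the way, $a$ passes a billboard $Y$, $b$ passes a billboard $Z$, and $c$ passes both (Figure 1). The billboards show independent random images that have no effect on sales. An analyst who knows the vendors' profit tables leaves the billboards out of the model. Has the analyst missed an equilibrium in which all three earn more?*

We show that no algorithm answers this question, and we identify the graphical feature that is responsible. Call the set of agents who see a signal its *audience*. The question is decidable if every two audiences are nested or disjoint, and undecidable for every other pattern of audiences (Theorem 3.3). Here the signals are either uniform on $[0,1]$ or finite of unrestricted size.

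In Example 1.1 with uniform signals, every nonempty compact set is the set of equilibrium payoffs for some real-valued profit tables of one fixed size (Theorem 6.5). If each billboard is a given list of fair coins, the question is decidable but NEXP-hard (Theorem 6.3). On the positive side, a few bits per signal suffice if approximate equilibria are acceptable (Theorem 4.2).

Earlier work on ignoring information gives graphical criteria for a single agent (Lauritzen and Nilsson, 2001; van Merwijk *et al.*, 2022; Carey *et al.*, 2024). For games, Tang *et al.* (2024) give a sufficient condition for a compression of information to preserve all equilibrium payoffs.

Our setting lies between two well-understood extremes. Without signals, the equilibrium payoff sets of games with three or more agents are exactly the nonempty compact semialgebraic sets (Vigeral, n.d.; see also Datta, 2003). With an arbitrary correlation device, they are polytopes (Aumann, 1974; Lehrer *et al.*, 2011). The closest result on independent signals is due to Rosset *et al.* (2017). They show that, in the absence of incentive constraints, bounded signal domains suffice for *every* pattern, so the achievable distributions form a semialgebraic set. With incentive constraints, we find that a computable bound survives exactly for the nested-or-disjoint patterns.

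Undecidability is known for equilibria of games of infinite duration (Ummels and Wojtczak, 2011), and for coding problems whose network is part of the input (Li, 2023). In our games each agent moves once, and both the network and the action sets are fixed.

## 2 Games with Signals

A *base game* $\Gamma$ has a set $N$ of $n$ agents, finite action sets $A_i$, and utilities $u_i:A\to\mathbb R$, where $A=\prod_i A_i$. We write $m=|A|$. The game is *rational* if its utilities are rational numbers.

A *pattern* $\mathcal P$ on $N$ is a list of nonempty audiences $N_1,\dots,N_r\subseteq N$. Signal $X_j$ is seen by the agents in $N_j$. The signals are independent and take values in standard Borel spaces. In the corresponding MAID, $X_j$ is a root chance node with an information edge to the decision of each agent in $N_j$. The utility nodes depend only on the decisions.

A *strategy* $\sigma_i$ is a measurable map from the signals that $i$ sees to distributions on $A_i$. An agent's *regret* under a strategy profile is the most he can gain in expectation by changing his strategy. A profile is an *$\varepsilon$-equilibrium* if all regrets are at most $\varepsilon$, and an *equilibrium* if they are all zero. Thus, in an equilibrium, each agent almost surely plays an action that maximizes his conditional expected utility. The *payoff* of a profile is its vector of expected utilities.

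We consider three sets of equilibrium payoffs:

- $\mathrm{Eq}_0(\Gamma)$, with no signals;
- $\mathrm{Eq}_{\rm fin}(\Gamma,\mathcal P)$, the union over all choices of finite domains and distributions for the signals;
- $\mathrm{Eq}_\infty(\Gamma,\mathcal P)$, with every signal uniform on $[0,1]$.

Any signal can be generated as a function of a uniform one. If all agents use only the value of that function, their conditional expected utilities are unchanged. So $\mathrm{Eq}_\infty$ contains the equilibrium payoffs for all signal distributions. Together with (Nash, 1950), this gives
$$\emptyset\ne\mathrm{Eq}_0\subseteq \mathrm{Eq}_{\rm fin}\subseteq\mathrm{Eq}_\infty .$$

We will use three elementary facts.

**(F1)** A signal seen by only one agent can be absorbed into his randomization. His conditional utilities do not depend on it, and an average of best responses is a best response.

**(F2)** If everyone sees a signal, then freezing it at almost any value turns an equilibrium into an equilibrium for the remaining signals. This follows from Fubini's theorem.

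**(F3)** The mean of a bounded finite-dimensional random vector lies in the convex hull of any set that contains the vector almost surely.

We also use the fact that the first-order theory of the reals is decidable and admits quantifier elimination (Tarski, 1951).

## 3 Reductions and Loss

The minimum reduction of Milch and Koller deletes every information edge in our MAIDs, because a signal that nobody else uses is of no use to its observer. The reduced MAID is therefore the base game.

**Definition 3.1.** *A payoff $x$ is a* unanimous improvement *if $x_i>x'_i$ for all $i\in N$ and all $x'\in\mathrm{Eq}_0(\Gamma)$. For a fixed pattern $\mathcal P$, the* finite loss problem *asks, given a rational game $\Gamma$, whether $\mathrm{Eq}_{\rm fin}(\Gamma,\mathcal P)$ contains a unanimous improvement. The* continuous loss problem *asks the same of $\mathrm{Eq}_\infty(\Gamma,\mathcal P)$.*

**Definition 3.2.** *A pattern is* laminar *if every two audiences are nested or disjoint. Otherwise it is* crossing.

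A crossing pattern has signals $Y,Z$ and agents $a,b,c$ such that $a$ sees $Y$ but not $Z$, $b$ sees $Z$ but not $Y$, and $c$ sees both. The *bridge pattern* $\mathcal B$ of Figure 1 has only these agents and signals. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one payoffs.

**Theorem 3.3.** *Fix a pattern $\mathcal P$ with $r$ signals.*

*(a) Suppose $\mathcal P$ is laminar. For every game, $\mathrm{Eq}_{\rm fin}=\mathrm{Eq}_\infty$. This set is compact and semialgebraic, and each of its points is attained with at most $m^r$ values per signal. Both loss problems are decidable.*

*(b) Suppose $\mathcal P$ is crossing. Both loss problems are undecidable. This holds even for games with fixed action sets and uniformly bounded utilities, in which $\mathrm{Eq}_0=\{\mathbf 0\}$ and the payoff set in question either equals $\{\mathbf 0\}$ or contains $\mathbf 1$. Moreover, no computable function of $\Gamma$ bounds the number of signal values needed for a unanimous improvement, among the games where finite signals allow one.*

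The dichotomy does not depend on our particular definition of loss. Part (a) decides any first-order comparison of the payoff sets. Part (b) defeats any test that accepts the reduction when no payoff is lost and rejects it when a unanimous improvement is lost.

## 4 Compressing the Signals

### 4.1 Laminar Patterns

Rosset *et al.* (2017) shrink signals one at a time using Carathéodory's theorem. In a game, this step can disturb the beliefs of agents who do not see the signal. Laminarity lets us avoid that.

**Lemma 4.1.** *Let $\mathcal P$ be laminar, with $r$ uniform signals. For every equilibrium, there is an equilibrium with the same distribution on $A$ that depends on each signal only through a partition of $[0,1]$ into at most $m^r$ intervals.*

*Proof.* We use induction on $r$, for all games with real utilities. The case $r=0$ is trivial.

Let $X_1$ have an inclusion-maximal audience $M$. Every other audience is contained in $M$ or disjoint from it. So the signals and actions of $M$ are independent of those of $N\setminus M$. Let $\mu$ and $\nu$ be the action distributions of these two groups. Let $\Gamma_\nu$ be the game among $M$ obtained by averaging utilities over $\nu$, and define $\Gamma_\mu$ among $N\setminus M$ in the same way. A profile with action distributions $\mu,\nu$ is an equilibrium exactly when its two parts are equilibria of $\Gamma_\nu$ and $\Gamma_\mu$. It therefore suffices to replace each part while keeping its action distribution.

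The part outside $M$, if there is one, uses fewer than $r$ signals, so the induction hypothesis applies to it.

For the part inside $M$, let $\mu_\xi$ be the action distribution given $X_1=\xi$. By (F2), for almost every $\xi$ it comes from an equilibrium of $\Gamma_\nu$ with fewer than $r$ signals. By (F3) and Carathéodory's theorem, $\mu=\sum_k\lambda_k\mu_{\xi_k}$ is a convex combination of at most $m$ such distributions. Apply the induction hypothesis to each of these equilibria. Cut the domain of $X_1$ into intervals of lengths $\lambda_k$, and play the $k$th equilibrium on the $k$th interval. Everyone in $M$ sees $X_1$, so the result is an equilibrium of $\Gamma_\nu$ with distribution $\mu$.

Each remaining signal inside $M$ now has at most $m$ partitions, each into at most $m^{r-1}$ intervals. Their common refinement has at most $m^r$ intervals. $\square$

*Proof of Theorem 3.3(a).* By Lemma 4.1, we may give every signal $m^r$ values, allowing zero probabilities. The equilibrium conditions are then finitely many weak polynomial inequalities in the signal probabilities and the strategies. So the payoff set is a polynomial image of a compact semialgebraic set. The existence of a unanimous improvement is a first-order sentence that can be computed from $\Gamma$. $\square$

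### 4.2 Approximate Equilibria

For any pattern, sampling in the manner of Lipton *et al.* (2003) gives an approximate compression.

**Theorem 4.2.** *Let $\mathcal P$ be any pattern, let the utilities lie in $[0,1]$, and let $\varepsilon>0$. Put $k=\lceil 5n^2\ln(2m)/\varepsilon^2\rceil$. Every $x\in\mathrm{Eq}_\infty$ is within $\varepsilon$, in each coordinate, of the payoff of an $\varepsilon$-equilibrium in which each signal is uniform on $k$ values.*

*Proof.* Let $\sigma$ be an equilibrium with payoff $x$. Draw $k$ independent samples of each signal, indexed by $\mathbb Z_k$. In the new game each signal is a uniform index, and the agents apply $\sigma$ to the indexed samples.

Fix an agent $i$ and the indices he sees, and condition on the corresponding samples. Let $v(\alpha)$ and $\hat v(\alpha)$ be his conditional utilities for action $\alpha$ in the old and new games. They are equal if he sees every signal.

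Otherwise, $\hat v(\alpha)$ is an average over the tuples of indices that he does not see. Group these tuples into orbits under adding the same residue to all coordinates. The $k$ tuples of an orbit use disjoint samples, so they contribute $k$ independent terms in $[0,1]$ with mean $v(\alpha)$. By Hoeffding's lemma (Hoeffding, 1963), the centered mean over an orbit is sub-Gaussian with variance parameter $1/(4k)$. The usual bound on a maximum of sub-Gaussian variables, averaged over orbits, gives
$$\mathbb E\max_\alpha|\hat v(\alpha)-v(\alpha)|\le\delta:=\sqrt{\ln(2m)/(2k)} .$$

Since $\sigma_i$ is optimal for $v$, the expected regret of $i$ is at most $2\delta$. The same grouping, applied to all the signals, shows that the expected absolute error in his payoff is at most $\delta$. So for some choice of samples, all regrets and payoff errors sum to at most $3n\delta\le\varepsilon$. $\square$

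## 5 Equilibria That Compute

We now make an equilibrium of a one-shot game hold an entire computation.

**Definition 5.1.** *A* cell *is a subset of Euclidean space defined by finitely many weak affine inequalities. A* system *$\mathcal S$ consists of a dimension $d\ge3$, an initial set $I\subseteq[-1,1]^d$, and a transition relation $R\subseteq[-1,1]^d\times[-1,1]^d$, each a finite union of cells. The* label *of $v\in\mathbb R^d$ is the vector $\pi(v)=(\pi_a(v),\pi_b(v),\pi_c(v))$ of its first three coordinates. We require that transitions preserve labels.*

*A* run *is an infinite sequence $v_0,v_1,\dots$ with $v_0\in I$ and $(v_k,v_{k+1})\in R$ for all $k$. Its label is $\pi(v_0)$. It has* finite range *if it contains only finitely many distinct states.*

The idea is as follows. For each value of $Y$, the mean of $a$'s mixed action is a state of the system. For each value of $Z$, so is the mean of $b$'s mixed action. Agent $c$ knows both states, and he can flag a pair in which one state follows the other. Agents $a$ and $b$ check that every state with a flagged predecessor also has a flagged successor.

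Storing numbers in mixed strategies and comparing them by best responses is a familiar device (Daskalakis *et al.*, 2009). So is a default equilibrium that takes over when a check fails (Conitzer and Sandholm, 2008). What the crossing audiences add is that one finite game stores unboundedly many states and compares all pairs of them.

### 5.1 The Game

Fix a system $\mathcal S$. We use four *flags*, each with a test on pairs $(s,t)\in\mathbb R^d\times\mathbb R^d$:

| Flag | $F$ | $G$ | $H$ | $O$ |
|---|---|---|---|---|
| Test | $(s,t)\in R$ | $(t,s)\in R$ | $s\in I$ | $\pi(s)=\pi(t)$ |

Choose a finite list of affine functions $\ell_j(s,t)$ such that each test is a finite union of cells of the form $\{\ell_j\ge0\text{ for all }j\in C\}$. Split each function into affine parts, $\ell_j(s,t)=\ell_j^a(s)+\ell_j^b(t)$. Let $L$ be a positive integer that bounds $\sum_j(|\ell^a_j(s)|+|\ell^b_j(t)|)$ for $s,t\in[-2,2]^d$.

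The game $\Gamma_{\mathcal S}$ has three agents $a,b,c$.

**Actions of $c$.** Agent $c$ chooses a bit $\theta_j$ for each $j$, flags $F,G,H,O\in\{0,1\}$, and a number $e\in\{-4L,4L\}$. He may raise a flag (set it to 1) only if, for some cell of its test, $\theta_j=1$ for all the indices $j$ that define that cell.

**Actions of $a$ and $b$.** Each makes either a *move* or a *challenge*. A move of $a$ is a pair $(\alpha,\rho)\in\{-2,2\}^d\times\{0,1\}$. A move of $b$ is a vector $\beta\in\{-2,2\}^d$. Put
$$J_a=\sum_j\theta_j\ell^a_j(\alpha)-L\rho,\qquad J_b=\sum_j\theta_j\ell_j^b(\beta).$$
A challenge names one function $\varphi$ of the other agents' actions, taken from the challenger's list:
$$\Phi_a=\{0,\ \ 1-O,\ \ G+H-4F,\ \ \pm(J_b+e)\},$$
$$\Phi_b=\{0,\ \ 1-4H,\ \ F-4G,\ \ \pm(J_a-e)\}.$$

**Utilities.**

| Agent $a$ | Agent $b$ | $u_a$ | $u_b$ | $u_c$ |
|---|---|---|---|---|
| moves | moves | $\pi_a(\beta)$ | $\pi_b(\alpha)$ | $\pi_c(\alpha)+J_a+J_b$ |
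| challenges with $\varphi$ | moves | $\pi_a(\beta)+\varphi$ | $-1$ | $0$ |
| moves | challenges with $\varphi$ | $-1$ | $\pi_b(\alpha)+\varphi$ | $0$ |
| challenges | challenges | $0$ | $0$ | $0$ |

Neither $a$ nor $b$ cares which of his own moves he makes. The components $\rho$ and $e$ serve only to cancel $c$'s reward for making comparisons, so that his payoff comes out exactly as labeled.

### 5.2 From Equilibria to Runs

A crossing pattern may contain further signals, and we cannot stop the agents from using them. So the next lemma covers all patterns on three agents.

**Lemma 5.2.** *Consider an equilibrium of $\Gamma_{\mathcal S}$, with any signal distributions.*

*(i) Under any pattern on $\{a,b,c\}$, its payoff lies in the convex hull of $\mathbf 0$ and the labels of runs. If the signals are finite, runs of finite range suffice.*

*(ii) Under the bridge pattern, its payoff is $\mathbf 0$ or the label of a run. That run can be chosen with $v_0=v_2$ if $Y$ is constant, and with $v_1=v_3$ if $Z$ is constant.*

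*Proof.* Absorb private signals by (F1), and merge signals with equal audiences. By (F2) and (F3), it suffices to treat the case with no signal seen by all three agents. This leaves $Y$ with audience $\{a,c\}$, $Z$ with audience $\{b,c\}$, and $W$ with audience $\{a,b\}$. Missing signals are taken to be constant.

*Step 1: challenges spread.* For $a$, the challenge $0$ is better than any move by exactly $\Pr(b\text{ challenges}\mid Y,W)$. This probability depends only on $W$. Wherever it is positive, $a$ challenges with probability one. The same holds with $a$ and $b$ exchanged. So, given almost any value of $W$, either both agents challenge almost surely or both move almost surely.

Let $\Omega$ be the set of values of the second kind, and let $\lambda=\Pr(W\in\Omega)$. If $\lambda=0$, the payoff is $\mathbf 0$. Otherwise, we condition on $W\in\Omega$ in all expectations below. This keeps the signals independent, and it does not change the joint distribution of $Y$, $Z$ and $c$'s action. Define
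$$s(y)=\mathbb E[\alpha\mid Y=y],\qquad t(z)=\mathbb E[\beta\mid Z=z].$$

*Step 2: flags are truthful.* At $(y,z)$, the expected utility of an action of $c$ is $\lambda\sum_j\theta_j\ell_j(s(y),t(z))$ plus a term that he does not control. If $\theta_j=1$ while $\ell_j(s(y),t(z))<0$, he gains by clearing $\theta_j$ and all the flags. So almost surely, $(s(Y),t(Z))$ passes the test of every flag that he raises.

*Step 3: the payoff.* No challenge is profitable on $\Omega$. Averaging over $W$, we have almost surely
$$\mathbb E[\varphi\mid Y]\le0\quad(\varphi\in\Phi_a),\qquad \mathbb E[\varphi\mid Z]\le 0\quad(\varphi\in\Phi_b).\tag{1}$$
In particular $O=1$ almost surely, so $\pi(s(Y))=\pi(t(Z))$. The two sides are independent, so both equal a constant $x$ almost surely. The last challenges in the two lists give $\mathbb E[J_b+e]=\mathbb E[J_a-e]=0$, and hence $\mathbb E[J_a+J_b]=0$. The equilibrium payoff is therefore $\lambda x$.

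*Step 4: the run.* The remaining inequalities in (1) give $\mathbb E[H]\ge1/4$ and
$$4\,\mathbb E[F\mid y]\ge\mathbb E[G\mid y]+\mathbb E[H\mid y],\tag{2}$$
$$4\,\mathbb E[G\mid z]\ge\mathbb E[F\mid z].\tag{3}$$
Let $\bar F(y,z)$ and $\bar G(y,z)$ be the probabilities that $c$ raises $F$ and $G$. Call $(y,z)$ *exceptional* if any of the following holds:

- $c$ raises, with positive probability, a flag whose test fails;
- $\bar F(y,z)>0$ but $\mathbb E[F\mid z]=0$;
- $\bar G(y,z)>0$ but $\mathbb E[G\mid y]=0$.

The exceptional pairs form a null set. Call $y$ *regular* if it satisfies (2), has $\pi(s(y))=x$, and forms an exceptional pair with only a null set of values $z$. Call $z$ *regular* if it satisfies (3) and forms an exceptional pair with only a null set of values $y$. Almost all values are regular.

Choose a regular $y_0$ with $\mathbb E[H\mid y_0]>0$. Then $s(y_0)\in I$, and $\mathbb E[F\mid y_0]>0$ by (2).

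Suppose $y_k$ is regular and $\mathbb E[F\mid y_k]>0$. Choose a regular $z_k$ such that $(y_k,z_k)$ is not exceptional and $\bar F(y_k,z_k)>0$. Then $(s(y_k),t(z_k))\in R$ and $\mathbb E[F\mid z_k]>0$. By (3), $\mathbb E[G\mid z_k]>0$.

So we can choose a regular $y_{k+1}$ such that $(y_{k+1},z_k)$ is not exceptional and $\bar G(y_{k+1},z_k)>0$. Then $(t(z_k),s(y_{k+1}))\in R$ and $\mathbb E[G\mid y_{k+1}]>0$. By (2), $\mathbb E[F\mid y_{k+1}]>0$, and the construction continues.

Thus $s(y_0),t(z_0),s(y_1),t(z_1),\dots$ is a run with label $x$. It has finite range if $Y$ and $Z$ are finite, which proves (i). Under the bridge pattern $W$ is constant, so $\lambda\in\{0,1\}$, and (ii) follows from the form of the run. $\square$

### 5.3 From Runs to Equilibria

**Lemma 5.3.** *The label of every run belongs to $\mathrm{Eq}_\infty(\Gamma_{\mathcal S},\mathcal B)$. If the run is constant from some time $T\ge1$ on, and $2^{h-1}\ge T+1$, then its label is an equilibrium payoff when $Y$ and $Z$ each consist of $h$ fair coins.*

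*Proof.* Let the run be $v_0,v_1,\dots$, with label $x$. For the first claim, put $\eta_k=2^{-k-2}$ for all $k\ge0$. For the second, put $\eta_k=\max(2^{-k-2},2^{-h})$ for $0\le k\le T$; these are multiples of $2^{-h}$. In both cases,
$$\eta_0=\tfrac14,\qquad \eta_{k+1}\ge\eta_k/2,\qquad \sum_k\eta_k\le1 .$$

Choose disjoint sets $Y_k$ of values of $Y$, with probabilities $\eta_k$, and choose sets $Z_k$ likewise. Put $s(y)=v_{2k}$ on $Y_k$ and $t(z)=v_{2k+1}$ on $Z_k$. On the leftover values, put $s=t=v_0$.

Agents $a$ and $b$ always move. They choose $\alpha$ and $\beta$ with independent coordinates and with means $s(y)$ and $t(z)$. Agent $c$ sets $\theta_j=1$ exactly when $\ell_j(s(y),t(z))\ge0$. This is a best response, whatever flags and value of $e$ go with it. He raises:

- $O$ always;
- $H$ when $y\in Y_0$;
- $F$ on each $Y_k\times Z_k$;
- $G$ on each $Y_{k+1}\times Z_k$.

In the finite case there is no $Y_{T+1}$, so for $k=T$ he raises $G$ on $Y_T\times Z_T$ instead. Its test holds there because $v_{2T+2}=v_{2T}$. So all these flags are permitted.

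Agent $a$ chooses the bit $\rho$ independently, with mean
$$\frac1L\,\mathbb E\sum_j\max\{\ell_j(s(Y),t(Z)),0\}\in[0,1].$$
Then $\mathbb E[J_a+J_b]=0$. At $(y,z)$, agent $c$ chooses $e$ with mean
$$\mathbb E[J_a\mid z]-\mathbb E[J_b\mid y]+\mathbb E[J_b].$$
This is possible because $|J_a|\le2L$ and $|J_b|\le L$. It gives $\mathbb E[J_b+e\mid y]=0$ and $\mathbb E[J_a-e\mid z]=0$.

We check that the other challenges are also unprofitable.

- We have $O=1$, and $\mathbb E[H\mid z]=1/4$ for every $z$.
- On $Y_0$, $\mathbb E[G+H\mid y]=1=4\,\mathbb E[F\mid y]$.
- On $Y_k$ with $k\ge1$, $\mathbb E[G+H\mid y]\le\eta_{k-1}+\eta_k\le3\eta_k$, while $\mathbb E[F\mid y]=\eta_k$.
- On $Z_k$, $\mathbb E[F\mid z]=\eta_k$, while $\mathbb E[G\mid z]\ge\eta_k/2$.
- On leftover values, both sides of (2) and (3) vanish.

So the profile is an equilibrium, and its payoff is $x$. $\square$

**Example 5.4.** *Take $d=4$ and $I=\{(1,1,1,1)\}$, and let each transition halve the last coordinate. The only run has infinite range. So in this game, uniform billboards let every vendor earn $1$, while with finite billboards every equilibrium pays $\mathbf 0$.*

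## 6 Properties of Crossing Patterns

We use the standard affine encoding of machines (Koiran *et al.*, 1994; Siegelmann and Sontag, 1995). A Turing machine, deterministic or not, can be simulated with constant-factor slowdown by a finite control with stacks over $\{1,3\}$. Encode a finite or infinite stack $w_1w_2\cdots$, read from the top, as $\omega=\sum_i w_i4^{-i}$. The cases "empty", "top symbol 1" and "top symbol 3" correspond to the disjoint closed conditions
$$\omega=0,\qquad \omega\in[\tfrac14,\tfrac12],\qquad\omega\in[\tfrac34,1].$$
Pushing $w$ is the map $\omega\mapsto(w+\omega)/4$, and popping it is $\omega\mapsto4\omega-w$. One more coordinate holds the control state, as one of finitely many rational numbers in $[0,1]$.

Each instruction is then a cell. The successors of an encoded configuration are exactly the encodings of its successor configurations.

### 6.1 Undecidability

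*Proof of Theorem 3.3(b).* Fix a deterministic universal machine that accepts, rejects or runs forever according to what its input program does. Let it make at least two steps before halting. Encode it as a system with label $(1,1,1)$, where $I$ contains only the initial configuration. Add a clock coordinate that starts at $1$ and is halved at each machine step. Give each accepting configuration a transition to itself, with the clock unchanged. Give rejecting configurations no transitions.

A run exists exactly when the machine does not reject. Because of the clock, a run of finite range exists exactly when the machine accepts, and that run is eventually constant. Also, every run has $v_0\ne v_2$ and $v_1\ne v_3$.

Choose $a,b,c,Y,Z$ witnessing that $\mathcal P$ is crossing, and let $a,b,c$ play $\Gamma_{\mathcal S}$. Give every other agent a single action and the utility of $a$. The equilibria of Lemma 5.3 remain equilibria under $\mathcal P$, since the additional signals are independent and unused. By Lemma 5.2(ii) with constant signals, $\mathrm{Eq}_0=\{\mathbf 0\}$. By Lemmas 5.2(i) and 5.3, we have:

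| The machine | $\mathrm{Eq}_{\rm fin}$ | $\mathrm{Eq}_\infty$ |
|---|---|---|
| accepts | contains $\mathbf 1$ | contains $\mathbf 1$ |
| runs forever | equals $\{\mathbf 0\}$ | contains $\mathbf 1$ |
| rejects | equals $\{\mathbf 0\}$ | equals $\{\mathbf 0\}$ |

Acceptance and rejection are both undecidable, so both loss problems are undecidable. The input enters the system only through rational constants in $[0,1]$ that describe $I$. So the action sets and the bound $L$ can be chosen independently of the input.

Finally, a computable bound on the signal domains would turn the finite loss problem into a first-order sentence over the reals, and would therefore decide it. $\square$

The same games settle the question for a single edge, and for signals that the agents produce themselves.

**Corollary 6.1.** *The following questions about a rational three-agent game are undecidable.*

*(i) Does deleting one specified information edge of the bridge pattern change $\mathrm{Eq}_{\rm fin}$? Does it change $\mathrm{Eq}_\infty$?*

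*(ii) Suppose there are no signals, but before play $a$ and $b$ each send one private message to $c$, simultaneously and at no cost. Do some finite message alphabets allow an equilibrium that is a unanimous improvement?*

*Proof.* (i) After the deletion, one signal is private. By (F1) and Lemma 5.2(ii), the games above then have only the payoff $\mathbf 0$.

(ii) In an equilibrium with messages, the two messages are independent. Treating them as signals shows that the payoff lies in $\mathrm{Eq}_{\rm fin}(\Gamma_{\mathcal S},\mathcal B)$. Conversely, in the finite equilibrium of Lemma 5.3, the best conditional utility of $a$ is $x_a$ at every value of $Y$. The same holds for $b$, with $x_b$ and $Z$. So the two agents are willing to generate these signals as messages. $\square$

**Remark 6.2.** The finite loss problem stays undecidable if the improving equilibrium must be trembling-hand perfect. Give $c$ an extra, strictly dominated action, under which moves pay $1$ and challenges pay $0$ to $a$ and $b$. This changes no equilibrium.

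In the finite equilibrium of Lemma 5.3, let $c$ tremble to the new action with probability $\delta$ at every $(y,z)$. Let all other trembles have order $\delta^2$. The distributions of $\alpha$ and $\beta$ already have full support, so we can leave them unchanged conditional on moving. Then $c$'s actions remain optimal. All moves remain tied, and for small $\delta$ they are strictly better than all challenges.

### 6.2 Fully Specified MAIDs

When finite signal distributions are given, loss is decidable by Tarski's theorem. It is still very hard, even when the reduced game has constant size.

**Theorem 6.3.** *Consider rational MAIDs with three agents, one decision each, and certain fixed action sets, whose chance nodes are independent fair coins with audience $\{a,c\}$ or $\{b,c\}$. It is NEXP-hard to decide whether such a MAID has an equilibrium that is a unanimous improvement.*

*Proof.* Fix a nondeterministic stack machine for a NEXP-complete language. Let all its branches halt after at least two and at most $T$ steps, where $\log T$ is polynomial in the input length. Encode it as in Section 6.1, so that $\mathrm{Eq}_0=\{\mathbf 0\}$. A run exists exactly when the input is accepted, and every run is constant from time $T$ on.

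Let $Y$ and $Z$ each consist of $h=\lceil\log_2(T+1)\rceil+1$ coins. The MAID has polynomial size. If the input is accepted, Lemma 5.3 gives the payoff $\mathbf 1$. Otherwise Lemma 5.2 allows only $\mathbf 0$. $\square$

### 6.3 Universality

We finish by determining which payoff sets the bridge pattern can produce. We first need a limiting argument.

**Lemma 6.4.** *Fix any game with the bridge pattern. Let $x^k$ be the payoff of an $\varepsilon_k$-equilibrium, with signal distributions that may depend on $k$. If $\varepsilon_k\to0$ and $x^k\to x$, then $x\in\mathrm{Eq}_\infty$.*

*Proof.* In the $k$th profile, let $p=\sigma_a(Y)$ and $q=\sigma_b(Z)$ be the mixed actions of $a$ and $b$, and let $\gamma$ be the action of $c$. Let $\nu_k$ be the distribution of $(p,q,\gamma)$. Extending utilities multilinearly, we have $x^k_i=\int u_i\,d\nu_k$.

Put $\iota_a=p$, $\iota_b=q$ and $\iota_c=(p,q)$. Agent $i$ knows $\iota_i$. So for any action $a'_i$ and any continuous $f$ with values in $[0,1]$, he can switch to $a'_i$ with probability $f(\iota_i)$. Hence
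$$\int f(\iota_i)\,\big[u_i(a_i',\cdot)-u_i\big]\,d\nu_k\le\varepsilon_k .$$

The measures $\nu_k$ live on one compact metric space, so a subsequence converges weakly to some $\nu$. Under $\nu$, the variables $p$ and $q$ are independent, the expected utilities are $x$, and all the displayed integrals are at most zero.

Now take $p$ and $q$ themselves as the signals. Let $a$ play $p$, let $b$ play $q$, and let $c$ play $\nu(\cdot\mid p,q)$. Since $f$ was arbitrary, the conditional gain from every action is almost surely at most zero. This is an equilibrium with payoff $x$. $\square$

A set is *effectively closed* if its complement is the union of a computably enumerable family of open boxes with rational corners.

**Theorem 6.5.**

*(i) A set $K\subseteq\mathbb R^3$ equals $\mathrm{Eq}_\infty(\Gamma,\mathcal B)$ for some finite game $\Gamma$ with real utilities if and only if $K$ is nonempty and compact. The numbers of actions can be chosen independently of $K$.*

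*(ii) If $\Gamma$ is rational, then $\mathrm{Eq}_\infty(\Gamma,\mathcal B)$ is effectively closed. Every compact, effectively closed set that contains a rational point arises from a rational game.*

*Proof.* The set $\mathrm{Eq}_\infty$ is nonempty and bounded, and it is closed by Lemma 6.4.

Suppose $\Gamma$ is rational, and rescale its utilities into $[0,1]$. For rational $\varepsilon>0$, consider the $\varepsilon$-equilibria with the finite signals of Theorem 4.2. Let $K_\varepsilon$ be the set of points within $\varepsilon$, in each coordinate, of the payoff of one of them. This set is compact and has a computable first-order description. Theorem 4.2 and Lemma 6.4 give $\mathrm{Eq}_\infty=\bigcap_\varepsilon K_\varepsilon$. By Tarski's theorem, we can enumerate the rational open boxes that miss some $K_\varepsilon$. Their union is the complement of $\mathrm{Eq}_\infty$.

For the converse statements, note that translating utilities and scaling them by a positive number preserve equilibria. So we may assume that $\mathbf 0\in K\subseteq Q=[-\frac12,\frac12]^3$. In case (ii) this change can be made with rational numbers.

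Choose a sequence of open boxes, with dyadic corners in $(-1,1)^3$, that miss $K$ and cover $Q\setminus K$. In case (ii) the sequence can be chosen computable, by listing such boxes inside the boxes that enumerate the complement of $K$.

We build a system whose label $x$ starts anywhere in $Q$. Besides a control state and stacks, it has six registers $\underline x_i,\overline x_i$ for $i\in\{a,b,c\}$, initially zero. A register can be reset to $0$ or updated by $\omega\mapsto(\omega\pm1)/2$. These operations can load any dyadic number in $(-1,1)$. There is also an operation *check*, which can be executed only if
$$x_i\le\underline x_i\quad\text{or}\quad x_i\ge\overline x_i\qquad\text{for some }i .$$
Each operation is a finite union of cells.

Loading and checking the boxes one after another is described by an infinite word over this finite set of operations. In case (ii), a stack machine generates the word and executes it, and all constants are rational. In case (i), we code the word over $\{1,3\}$ and place it on a stack at the start, as a single real constant in the description of $I$. A fixed machine then pops the word and executes it.

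In both cases, a run with label $x\in Q$ exists exactly when $x$ lies in none of the boxes, that is, when $x\in K$. Since $\mathbf 0\in K$, Lemmas 5.2(ii) and 5.3 give $\mathrm{Eq}_\infty(\Gamma_{\mathcal S},\mathcal B)=K$. $\square$

## 7 Discussion and Conclusions

Whether we can compute what is lost by ignoring independent signals depends only on how their audiences overlap. With laminar audiences, the signals can be compressed to a bounded size at no loss, and all the lost payoffs can be described exactly. One crossing pair lets an equilibrium hold an arbitrary computation. For such patterns, any algorithm that reads the utilities and certifies that signals of unknown size are harmless must be conservative: it must fail to certify some games in which no payoff is lost.

The tradeoff between size and quality looks different for approximate equilibria. With utilities in $[0,1]$, Theorem 4.2 retains every payoff to within $\varepsilon$ using $O(\log(n/\varepsilon)+\log\log m)$ bits per signal, provided that agents tolerate regret $\varepsilon$. This does not contradict undecidability, because the payoff of an $\varepsilon$-equilibrium may be far from every exact equilibrium payoff.

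Our results concern tests that read the utilities. They do not settle which edges of a general MAID skeleton can be deleted without loss under all parameterizations. The games we construct are also not generic. It remains to understand generic utilities, and to find the corresponding boundary for signals that depend on one another or are revealed during play.

## References

(Aumann, 1974) R. J. Aumann. Subjectivity and correlation in randomized strategies. *J. Mathematical Economics*, 1:67–96, 1974.

(Carey *et al.*, 2024) R. Carey, S. Lee, and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.

(Conitzer and Sandholm, 2008) V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 63:621–641, 2008.

(Daskalakis *et al.*, 2009) C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Computing*, 39:195–259, 2009.

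(Datta, 2003) R. S. Datta. Universality of Nash equilibria. *Mathematics of Operations Research*, 28:424–432, 2003.

(Hoeffding, 1963) W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58:13–30, 1963.

(Koiran *et al.*, 1994) P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

(Koller and Milch, 2003) D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45:181–221, 2003.

(Lauritzen and Nilsson, 2001) S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47:1235–1251, 2001.

(Lehrer *et al.*, 2011) E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs of finite games. *J. Mathematical Economics*, 47:48–53, 2011.

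(Li, 2023) C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Information Theory*, 69, 2023.

(Lipton *et al.*, 2003) R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *Proc. 4th ACM EC*, pages 36–41, 2003.

(Milch and Koller, 2008) B. Milch and D. Koller. Ignorable information in multi-agent scenarios. Technical Report MIT-CSAIL-TR-2008-029, MIT, 2008.

(Nash, 1950) J. Nash. Equilibrium points in n-person games. *PNAS*, 36:48–49, 1950.

(Rosset *et al.*, 2017) D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. arXiv:1709.00707, 2017.

(Siegelmann and Sontag, 1995) H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Computer and System Sciences*, 50:132–150, 1995.

(Tang *et al.*, 2024) D. Tang, V. Subramanian, and D. Teneketzis. Information compression in dynamic games. arXiv:2407.12318, 2024.

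(Tarski, 1951) A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

(Ummels and Wojtczak, 2011) M. Ummels and D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *Logical Methods in Computer Science*, 7(3), 2011.

(van Merwijk *et al.*, 2022) C. van Merwijk, R. Carey, and T. Everitt. A complete criterion for value of information in soluble influence diagrams. In *Proc. 36th AAAI*, 2022.

(Vigeral, n.d.) G. Vigeral. A characterization of sets of equilibrium payoffs of finite games with at least 3 players. Manuscript, Université Paris-Dauphine.
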